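\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\housing}{\textsc{HousingMarket}}
\newcommand{\rkkm}{\textsc{RainbowKKM}}
\newcommand{\sperner}{\textsc{Sperner}}
\newcommand{\brouwer}{\textsc{Brouwer}}
\newcommand{\eol}{\textsc{EndOfLine}}
\newcommand{\problem}[3]{\begin{center}\fbox{\parbox{0.92\linewidth}{#1\\[2pt]
\textbf{Input:} #2\\[2pt]\textbf{Output:} #3}}\end{center}}

\title{A Short Proof of PPAD-Completeness for Gale's Housing Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
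Lock, Qiu and Teytelboym showed that computing an approximate competitive
equilibrium in Gale's housing market, with demand given by polynomial-time
algorithms, is PPAD-complete even for three identical agents. We give a short
proof, consisting of one direct reduction in each direction between prices and
colorings of a grid. Membership holds with the number $n$ of agents as part of
the input, and hardness holds for $n$ identical agents for every $n\ge3$. When
demand is given by oracles and $n\ge3$ is fixed, the same reductions and known
bounds for discrete fixed points show that finding an $\eps$-equilibrium has
query complexity $\Theta(\eps^{-(n-2)})$. This includes the case $n=3$, which
they left open. The corresponding results for the Rainbow-KKM problem follow
by rescaling coordinates.
\end{abstract}

\section{Introduction}

In a housing market, each of $n$ agents owns one indivisible house and has no
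use for a second. Efficient algorithms are classical when there is no money
\citep{SS74} and when utility is linear in money \citep{SS71}. When
willingness to pay depends on wealth, an equilibrium still exists
\citep{Qui84,Gal84,Sve84}, but the existence proofs do not give an efficient
algorithm. \citet{LQT24} explained this gap for Gale's model, in which demand
may depend on the whole price vector. They showed that \housing{}, the problem
of finding an approximate equilibrium, is PPAD-complete.

This paper gives a short proof of their theorem. We use their two models of
computation. In the \emph{white-box model}, demand is specified by
polynomial-time algorithms, and the precision $\eps$ is written in binary. In
the \emph{black-box model}, demand is specified by oracles, and we count
queries. Preferences always satisfy assumptions (i)--(iii) of
Section~\ref{sec:market}.

\begin{theorem}\label{thm:main}
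In the white-box model, \housing{} lies in PPAD, with the number $n$ of agents
part of the input. For every $n\ge3$, it is PPAD-hard on markets of $n$ agents
with identical preferences.
\end{theorem}

The idea is that Gale's assumptions already are a Sperner boundary condition.
An agent never demands a house whose price has reached the cap, just as a grid
vertex never receives color $j$ when its $j$-th coordinate is maximal. For
hardness, we round prices to a grid vertex and let every agent demand the
house named by its color. For membership, we read each vertex as a price
vector and color it with a house that one of the agents demands there.

Both reductions can be run with $n$ colors for $n$ agents. They therefore also
determine the exponent of the query complexity. \citet{LQT24} gave an upper
bound of $O(\eps^{-(n-1)})$ and, for $n\ge4$, a lower bound polynomial in
$1/\eps$. Table~\ref{tab:results} collects the results.

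\begin{theorem}\label{thm:query}
For fixed $n\ge3$, the black-box query complexity of \housing{} with $n$
agents is $\Theta(\eps^{-(n-2)})$. The upper bound is deterministic. The lower
bound holds for identical agents and for the expected number of queries of a
randomized algorithm.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{c|ccc}
\toprule
 & $n=2$ & $n=3$ & $n\ge4$\\
\midrule
white-box & P & PPAD-complete & PPAD-complete\\
black-box & $O(\log(1/\eps))$ & $\Theta(1/\eps)$ & $\Theta(\eps^{-(n-2)})$\\
\bottomrule
\end{tabular}
\caption{Complexity of \housing{} and \rkkm{} for fixed $n$. The first row and
the case $n=2$ are due to \citet{LQT24} and are reproved here.}
\label{tab:results}
\end{table}

Our work draws on three lines of earlier research. The first and closest is
the proof of \citet{LQT24}, which passes through Gale's rainbow version of the
Knaster--Kuratowski--Mazurkiewicz (KKM) lemma. It uses Lipschitz estimates for
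Gale's homeomorphism between prices and the simplex, a sparsification of KKM
coverings, an analysis of nearest vertices in a triangular lattice, barycentric
coordinates on the pieces of a cube, and a separate reduction to add agents.
Its query lower bound comes from the cake-cutting result of \citet{HR23}. We
need none of these steps and use no lemma from that paper.

The second is envy-free cake cutting. Giving each vertex to an agent and
letting her choose its color is the method of Simmons and Su \citep{Su99}.
From \citet{DQS12} we take the modular rule for choosing that agent, the idea
of letting identical agents follow a hard coloring, and the passage from zero
points to colorings in Section~\ref{sec:lower}. Thickening colored vertices
into colored regions is also a known device; see \citet{LQT24} and
\citet{GRRS24}. Our contribution is to carry out these ideas directly on
prices, through formulas \eqref{eq:boxes} and \eqref{eq:prices}.

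The third is the complexity of discrete fixed points. Like the original proof,
our proof of Theorem~\ref{thm:main} rests on the planar hardness result of
\citet{CD09} and on the membership of \sperner{} in PPAD \citep{Pap94}. We use
the square form of the former; Remark~\ref{rem:triangle} shows that the
triangular form used by \citet{LQT24} costs only a few more lines.

\paragraph{Organization.}
Section~\ref{sec:problems} defines the problems. Sections~\ref{sec:hard}
and~\ref{sec:member} prove hardness and membership, and each ends with its
query bound. The proof of Theorem~\ref{thm:main} consists of
Sections~\ref{sec:hardred} and~\ref{sec:memred} alone. Section~\ref{sec:kkm}
treats \rkkm{}, and Section~\ref{sec:conclusion} concludes.

\paragraph{The class PPAD.}
In \eol{}, circuits describe a directed graph with in-degrees and out-degrees
at most one. Given a source, the task is to find a sink or another source. A
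search problem lies in PPAD if it reduces to \eol{} in polynomial time, and is
PPAD-hard if \eol{} reduces to it. As in \citet{LQT24}, the assumptions on
preferences and coverings are promises about the input.

\paragraph{Notation.}
We put $[n]=\{1,\dots,n\}$ and write $e^j$ for the $j$-th unit vector.
Subscripts index coordinates. Floors of vectors are taken coordinatewise.

\section{The Housing Market and Grid Coloring Problems}\label{sec:problems}

\subsection{The housing market}\label{sec:market}

Agents and houses are both indexed by $[n]$. Agent $i$ is described by sets
$P^i_0,P^i_1,\dots,P^i_n$ whose union is $\R^n$. She demands house $j$ at the
prices in $P^i_j$, and no house at the prices in $P^i_0$. Scale money so that
the price cap is $1$, and let
\[
\Sigma=\{p\in[0,1]^n:\ \min\nolimits_j p_j=0\}.
\]
Gale's assumptions, in the formulation of \citet{LQT24}, are that for every
agent $i$:
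\begin{enumerate}[(i)]
\item each of $P^i_0,\dots,P^i_n$ is closed;
\item $p_j<1$ whenever $p\in P^i_j$ and $j\in[n]$;
\item $\Sigma\subseteq P^i_1\cup\dots\cup P^i_n$.
\end{enumerate}
An \emph{$\eps$-equilibrium} is a vector $p\in\R^n$ with a permutation $\pi$ of
$[n]$ such that each agent $i$ has a point $p^i\in P^i_{\pi(i)}$ with
$\|p-p^i\|_1\le\eps$. Her \emph{preference function} takes $(p,j)$ and reports
whether $p\in P^i_j$.

\problem{\housing}{A precision $\eps\in(0,\frac14)$ and $n$ preference
functions obeying (i)--(iii).}{An $\eps$-equilibrium.}

We write $n$-\housing{} when $n$ is fixed. For $n=1$ the price $0$ is an
equilibrium, so we assume $n\ge2$.

\subsection{The \sperner{} and \brouwer{} problems}

For $k\ge2$ and $N\ge1$, consider the grid $V=\{0,\dots,N\}^{k-1}$. It is
convenient to give each vertex $v\in V$ one further, dependent coordinate
\[
v_k:=N-\min_{j<k}v_j .
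\]
A map $c:V\to[k]$ is a \emph{Sperner coloring} if
\begin{equation}\label{eq:sperner}
c(v)=j\quad\Longrightarrow\quad v_j<N\qquad\text{for all }v\in V,\ j\in[k].
\end{equation}
Thus color $j<k$ avoids the face $v_j=N$, and color $k$ avoids all the faces
$v_j=0$ with $j<k$. This is the usual boundary condition on a cube, which is
often written after the reflection $v_j\mapsto N-v_j$.

A \emph{cell} is a set of $k$ vertices obtained from a starting vertex by
raising each of the $k-1$ free coordinates by one, one coordinate at a time and
in any order. The cells form the triangulation of \citet{Kuh60}. In the next
two problems $N$ is written in binary, and $c$ is given by a circuit or an
oracle.

\problem{\sperner}{Integers $k,N$ and a Sperner coloring $c:V\to[k]$.}{A cell
on which $c$ takes all $k$ colors.}

\problem{$k$-\brouwer}{An integer $N$ and a Sperner coloring $c:V\to[k]$.}{$k$
vertices of distinct colors that are corners of one unit cube.}

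\begin{theorem}[\citealp{Pap94}]\label{thm:sperner}
\sperner{} lies in PPAD.
\end{theorem}

We need this with $k$ part of the input, as do \citet{LQT24}. For the reader's
convenience, Appendix~\ref{app} recalls the standard argument in that
generality.

\begin{theorem}[\citealp{CD09}]\label{thm:brouwer}
$3$-\brouwer{} is PPAD-hard.
\end{theorem}

Chen and Deng call their problem \textsc{2D-Brouwer}. Up to the names of colors
and axes, their colorings use color $1$ on the left side of the square, color
$2$ on the rest of the bottom side, and color $3$ on the remaining boundary.
Such colorings satisfy \eqref{eq:sperner}.

\section{PPAD-Hardness of \housing}\label{sec:hard}

\subsection{The reduction from \brouwer}\label{sec:hardred}

We read the prices of the first $k-1$ houses as a position in the grid. Any
house beyond the $k$-th is demanded only when it is free.

\begin{theorem}\label{thm:hard}
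Fix $k\ge2$. For every $n\ge k$, there is a polynomial-time reduction from
$k$-\brouwer{} to $n$-\housing{} with identical agents and $\eps=1/(5N)$.
Evaluating a preference function, or decoding a solution, takes at most
$2^{k-1}$ calls to the coloring.
\end{theorem}

\begin{proof}
Let $c$ be a Sperner coloring of $V$. For $v\in V$, define
\begin{equation}\label{eq:boxes}
B_v=\bigl\{p\in[0,1]^n:\ \min(p_1,\dots,p_k)=0
\text{ and } |Np_l-v_l|\le\tfrac12\text{ for all } l<k\bigr\}.
\end{equation}
Give every agent the sets $P_0=\R^n$,
\[
P_j=\bigcup_{v:\,c(v)=j}B_v\quad(1\le j\le k),\qquad
P_j=\{p\in\R^n:p_j=0\}\quad(k<j\le n).
\]
A price vector lies in $B_v$ for at most $2^{k-1}$ vertices $v$, which are
found by rounding. So the preference function can be evaluated as claimed.

Assumption (i) holds because each $B_v$ is closed and $V$ is finite.
Assumption (ii) is clear for $j>k$. For $j\le k$, suppose that $p\in B_v$ and
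$p_j=1$. If $j<k$, then $v_j=N$ by \eqref{eq:boxes}. If $j=k$, then $p_l=0$ for
some $l<k$, so $v_l=0$ and again $v_j=N$. In both cases $c(v)\ne j$ by
\eqref{eq:sperner}, which proves (ii). For (iii), let $p\in\Sigma$. If $p_j=0$
for some $j>k$, then $p\in P_j$. Otherwise $\min(p_1,\dots,p_k)=0$, and
rounding $(Np_1,\dots,Np_{k-1})$ to nearest integers gives a vertex $v$ with
$p\in B_v\subseteq P_{c(v)}$.

Now let $(p,\pi)$ be an $\eps$-equilibrium. Every house $j\le k$ is assigned to
some agent, so $p$ is within $\eps$ of $B_v$ for some vertex $v$ of color $j$.
This vertex satisfies
\[
|Np_l-v_l|\le\tfrac12+N\eps<1\qquad\text{for all } l<k,
\]
so it belongs to $\lfloor(Np_1,\dots,Np_{k-1})\rfloor+\{0,1\}^{k-1}$. This unit
cube does not depend on $j$. All $k$ colors therefore occur among its corners
in $V$, and we find a solution by inspecting them.
\end{proof}

Taking $k=3$ and applying Theorem~\ref{thm:brouwer} proves the hardness part of
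Theorem~\ref{thm:main}.

\begin{remark}[Starting from a triangle]\label{rem:triangle}
\citet{LQT24} start from \textsc{2D-Sperner}. There, $c$ colors
$T=\{v\in\Z_{\ge0}^3:v_1+v_2+v_3=N\}$ with $v_{c(v)}>0$, and a trichromatic unit
triangle is sought. The proof above, with $k=3$ and the same $\eps$, handles
this problem if for $v\in T$ we put
\begin{align*}
x(p)&=N\bigl(1-p_1,\ p_1(1-p_2),\ p_1p_2\bigr),\\
B_v&=\{p\in[0,1]^n:\ p_1p_2p_3=0,\ \|x(p)-v\|_\infty\le\tfrac23\}.
\end{align*}
For (ii), $p\in B_v$ and $p_j=1$ with $j\le3$ force $x_j(p)=0$, and so $v_j=0$.
For (iii), round $x(p)$ to nearest integers. If the sum is now $N\pm1$, some
coordinate moved by at least $\frac13$ in the offending direction, and we round
it the other way. To decode, clip $p$ to $[0,1]^n$, where
$\|x(p)-x(q)\|_\infty\le N\|p-q\|_1$. As $\frac23+\frac15<1$, all three colors
occur on $T\cap(\lfloor x(p)\rfloor+\{0,1\}^3)$. Three corners of a unit cube
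with the same coordinate sum form a unit triangle.
\end{remark}

\subsection{The query lower bound}\label{sec:lower}

Call $h:[N]^d\to\{0,\pm e^1,\dots,\pm e^d\}$ \emph{bounded} if
$v+h(v)\in[N]^d$ for all $v$. Call it \emph{direction-preserving} if it never
takes opposite nonzero values at points $v,w$ with $\|v-w\|_\infty\le1$.

\begin{theorem}[\citealp{CD08}; {\citealp[Theorem 2.2]{CT07}}]\label{thm:zero}
For fixed $d\ge2$, finding a zero of a bounded direction-preserving function on
$[N]^d$ requires $\Omega(N^{d-1})$ queries. This also holds in expectation for
randomized algorithms.
\end{theorem}

\begin{corollary}\label{cor:lower}
For fixed $n\ge3$, $n$-\housing{} with identical agents requires
$\Omega(\eps^{-(n-2)})$ queries, also in expectation for randomized algorithms.
\end{corollary}

\begin{proof}
Let $d=n-1$ and $N=\lfloor1/(5\eps)\rfloor$, and let $h$ be bounded and
direction-preserving. Color $v\in\{0,\dots,N\}^d$ as follows. If $v_j=0$ for
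some $j\le d$, use the least such $j$. Otherwise use color $j$ if $h(v)=e^j$,
and color $n$ in all other cases. Boundedness gives \eqref{eq:sperner}.

Take a unit cube containing all $n$ colors, and a corner $v$ of color $n$.
Suppose $h(v)=-e^j$. Then $v_j\ge2$ by boundedness, so a corner $w$ of color
$j$ has $w_j\ge1$. Hence $h(w)=e^j$, contradicting direction preservation. So
$h(v)=0$. Each color costs at most one query to $h$, and the claim follows from
Theorem~\ref{thm:zero} and Theorem~\ref{thm:hard} with $k=n$.
\end{proof}

\section{Membership of \housing{} in PPAD}\label{sec:member}

\subsection{The reduction to \sperner}\label{sec:memred}

We now read grid vertices as prices. We shift the coordinates so that the
cheapest house is free, rescale them, and truncate at the cap.

\begin{theorem}\label{thm:member}
There is a polynomial-time reduction from \housing{} to \sperner{} with $k=n$
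and $N=\lceil4n/\eps\rceil$. Evaluating the coloring takes at most $n$ calls to
the preference functions.
\end{theorem}

\begin{proof}
For $v\in V$, let $m(v)=\min(v_1,\dots,v_n)$ and
\begin{equation}\label{eq:prices}
p_j(v)=\min\Bigl\{1,\ \frac{2\,(v_j-m(v))}{N}\Bigr\}\qquad(j\in[n]).
\end{equation}
Then $p(v)\in\Sigma$. Since $v_n$ and $\min_{j<n}v_j$ add up to $N$, we have
$m(v)\le N/2$. Hence $v_j=N$ implies $p_j(v)=1$.

The \emph{owner} of $v$ is the agent $i\in[n]$ with
$i\equiv v_1+\dots+v_{n-1}\pmod n$. Let $c(v)$ be the least $j\in[n]$ such that
the owner demands house $j$ at $p(v)$. Such a $j$ exists by (iii). By (ii) it
has $p_j(v)<1$, and so $v_j<N$. Thus $c$ is a Sperner coloring.

Take a cell with all $n$ colors. On its vertices, $v_1+\dots+v_{n-1}$ runs
through $n$ consecutive integers, so each agent $i$ owns exactly one vertex
$v^i$. Then $\pi(i)=c(v^i)$ is a permutation, and $p(v^i)\in P^i_{\pi(i)}$.
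Between two vertices of the cell, each free coordinate changes by at most $1$.
The same is then true of $v_n$ and of $m(v)$, so each price changes by at most
$4/N$. Therefore $\|p(v^1)-p(v^i)\|_1\le4n/N\le\eps$ for all $i$, and
$(p(v^1),\pi)$ is an $\eps$-equilibrium.
\end{proof}

Together with Theorem~\ref{thm:sperner}, this completes the proof of
Theorem~\ref{thm:main}. The reduction also returns the points $p(v^i)$, which
certify the equilibrium.

\subsection{The query upper bound}

For fixed $k\ge3$, \sperner{} can be solved deterministically with $O(N^{k-2})$
queries \citep{DQSZ11}; the argument is recalled at the end of
Appendix~\ref{app}. For $k=2$ we have $c(0)=1$ and $c(N)=2$, so binary search
finds a cell with both colors. Theorem~\ref{thm:member} now gives the following
bounds. The first, with Corollary~\ref{cor:lower}, proves
Theorem~\ref{thm:query}.

\begin{corollary}\label{cor:upper}
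For fixed $n\ge3$, $n$-\housing{} can be solved with $O(\eps^{-(n-2)})$
queries. For $n=2$, it can be solved in polynomial time with $O(\log(1/\eps))$
queries.
\end{corollary}

\section{Reductions between \housing{} and \rkkm}\label{sec:kkm}

Let $\Delta=\{x\in\R^n_{\ge0}:\sum_jx_j=1\}$. Closed sets
$C_1,\dots,C_n\subseteq\R^n$ form a \emph{KKM covering} if every $x\in\Delta$
lies in some $C_j$ with $x_j>0$. This restates the usual condition on the faces
of $\Delta$.

\problem{\rkkm}{A precision $\eps\in(0,\frac14)$ and membership functions for
$n$ KKM coverings $(C^i_1,\dots,C^i_n)$, $i\in[n]$.}{A point $x\in\Delta$ and a
permutation $\pi$ of $[n]$ such that $x$ is within $L_1$-distance $\eps$ of
$C^i_{\pi(i)}$ for every $i$.}

\citet{LQT24} also prove that this problem is equivalent to \housing{}. The
maps in the two directions need not be inverse to each other, so we can use two
normalizations in place of a homeomorphism. For any norm and any nonzero
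vectors $a,b$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
\Bigl\|\frac{a}{\|a\|}-\frac{b}{\|b\|}\Bigr\|
\le\frac{\|a-b\|}{\|b\|}+\frac{\bigl|\,\|b\|-\|a\|\,\bigr|}{\|b\|}
\le\frac{2\|a-b\|}{\|b\|}.
\end{equation}

\begin{theorem}\label{thm:kkm}
\housing{} and \rkkm{} reduce to each other in polynomial time. The reductions
preserve $n$, divide $\eps$ by at most $2n^2$, and simulate each query by at
most one query. They turn identical agents into identical coverings, and
conversely.
\end{theorem}

\begin{proof}
Given a market, define $q:\Delta\to\Sigma$ by $q_j(x)=1-x_j/\|x\|_\infty$, and
let
\[
C^i_j=\{x\in\Delta:q(x)\in P^i_j\}.
\]
These sets are closed because $q$ is continuous. For $x\in\Delta$, assumptions
(iii) and (ii) give $j$ with $q(x)\in P^i_j$ and $q_j(x)<1$, that is, $x_j>0$.
So we have KKM coverings. As $\|x\|_\infty\ge1/n$ on $\Delta$, inequality
\eqref{eq:normalize} gives
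\[
\|q(x)-q(x')\|_1\le n\|q(x)-q(x')\|_\infty\le2n^2\|x-x'\|_1 .
\]
Hence a solution $(x,\pi)$ of precision $\eps/(2n^2)$ yields the
$\eps$-equilibrium $(q(x),\pi)$.

Conversely, given KKM coverings, let $y_j(p)=\max\{0,1-2p_j\}$, and let
$z(p)=y(p)/\|y(p)\|_1\in\Delta$ whenever $y(p)\ne0$. On $\Sigma$ we have
$\|y(p)\|_1\ge1$. Define $P^i_0=\R^n$ and
\[
P^i_j=\{p\in\Sigma:\ p_j\le\tfrac12,\ z(p)\in C^i_j\}\qquad(j\in[n]).
\]
Assumptions (i) and (ii) are immediate. For $p\in\Sigma$, some $j$ has
$z(p)\in C^i_j$ and $z_j(p)>0$. Then $p_j<\frac12$, so (iii) holds. Let
$(p,\pi)$ be an $(\eps/4)$-equilibrium with points $p^i\in P^i_{\pi(i)}$. Then
$\|y(p)-y(p^i)\|_1\le\eps/2<1$, so $y(p)\ne0$, and \eqref{eq:normalize} gives
$\|z(p)-z(p^i)\|_1\le\eps$. Thus $(z(p),\pi)$ is a solution.
\end{proof}

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:query} and Corollary~\ref{cor:upper} hold
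for \rkkm{}, with coverings in place of agents.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

A market with $n$ agents in Gale's model and a Sperner coloring with $n$ colors
can be translated into each other by rounding and rescaling. This gives
PPAD-completeness from three agents on, and the query complexity up to a
constant factor for each fixed $n\ge3$. Our hard instances use the full
generality of the model: demand need not be monotone in prices, and it may
react to the prices of other houses in arbitrary ways. The proof therefore does
not address the question of \citet{LQT24} whether hardness persists for
utilities that increase in money and have no externalities.

\appendix
\section{The Path-Following Argument for \sperner}\label{app}

We recall the standard proof of Theorem~\ref{thm:sperner}, which combines the
cubical Sperner lemma of \citet{Kuh60} with path following \citep{Sca67,Pap94}.
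Let $d=k-1$, reflect the grid by $w_j=N-v_j$, and rename color $k$ as $0$.
Cells map to cells. Color $j\ge1$ now avoids the face $w_j=0$, and color $0$
avoids every face $w_j=N$.

For $0\le r\le d$, let $F_r$ be the set of vertices with
$w_{r+1}=\dots=w_d=0$. Only colors $0,\dots,r$ occur on $F_r$. An
\emph{$r$-cell} is a set $\{w^0,\dots,w^r\}\subseteq F_r$ with
$w^t=w^{t-1}+e^{\sigma(t)}$ for a permutation $\sigma$ of $[r]$. It is
\emph{complete} if it has all the colors $0,\dots,r$. For $r\ge1$, a
\emph{door} of an $r$-cell is a facet with colors $0,\dots,r-1$. A complete
$r$-cell has one door, and any other $r$-cell has none or two.

The cell on the other side of the facet opposite $w^t$ is obtained by replacing
$w^t$ with
\[
w^r+e^{\sigma(1)}\ \ (t=0),\qquad
w^{t-1}+w^{t+1}-w^t\ \ (0<t<r),\qquad
w^0-e^{\sigma(r)}\ \ (t=r).
\]
The new vertex leaves $F_r$ only if the facet lies in a face $w_j=N$ or $w_j=0$
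with $j\le r$. For a door, the boundary condition excludes all these faces
except $w_r=0$, and there the door is a complete $(r-1)$-cell. Conversely, a
complete $(r-1)$-cell with $r\le d$ is a door of exactly one $r$-cell, obtained
by appending $w^{r-1}+e^r$.

Form a graph whose nodes are the $0$-cell $\{0\}$ and all cells that have a
door. Each door of an $r$-cell joins it to the $r$-cell on the other side or,
if there is none, to the door itself as an $(r-1)$-cell. The $0$-cell and the
complete $d$-cells have degree one. All other nodes have degree two.

To orient the edges, let $D$ be a door of an $r$-cell $S$. Let $z^j$ be the
vertex of $D$ with color $j$, and let $z^r$ be the remaining vertex of $S$.
Direct the edge through $D$ into $S$ if the $r\times r$ determinant
$\det(z^1-z^0,\dots,z^r-z^0)$ is positive, and out of $S$ otherwise. Two
$r$-cells on opposite sides of $D$ give opposite signs, so this is consistent.
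The two doors of an incomplete cell give opposite signs, since their vertex
orders differ by a transposition. For a complete $r$-cell $S$ with $1\le r<d$,
the determinant for its door equals the determinant for $S$ as a door of the
$(r+1)$-cell above it. Hence every node of degree two has one incoming and one
outgoing edge. The $0$-cell is a source, since its edge has determinant $1$.

Nodes can be recognized, and their edges computed, in time polynomial in the
input size. Treating all other strings as isolated nodes gives an instance of
\eol{} whose solutions are exactly the complete $d$-cells. This proves
Theorem~\ref{thm:sperner}.

The graph also shows that the number of complete $d$-cells is odd. In any box
of the grid, this number has the same parity as the number of doors of
$d$-cells on the boundary of the box. So we may repeatedly halve the longest
side, query the boundaries of the halves, and keep a half of odd parity, until
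a unit cube remains. For fixed $d\ge2$ the costs form a geometric series with
sum $O(N^{d-1})$.

\end{document}
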